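# Causality, one outcome at a time: a complete calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schenone defines causality through bets on one variable at a time. We study what follows from information of this form when beliefs come from a causal Bayesian network whose state spaces are finite but of unrestricted size. Given linear restrictions that each concern one outcome variable, a single substitution rule derives exactly the linear identities among intervention beliefs that they imply. Implication is decidable, and counterexamples with full support can be computed. There are two applications. First, two axioms characterize the intervention independence relations of such networks. Second, we solve the problem of identifying an interventional distribution from several studies, provided each study records either one outcome or several outcomes with no unrecorded common cause. The distribution is identified exactly when a simple game on the causal graph can be won, and deciding this is PSPACE-complete.

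KEYWORDS: causality, decision theory, intervention independence, identification, completeness, Bayesian networks

JEL CLASSIFICATION: C18, D80, D81

## 1 Introduction

An evaluator, Noor, has been asked whether a tutoring subsidy raises college enrollment. She believes that the subsidy acts on hours of tutoring, that hours act on test scores, that scores act on enrollment, and that nothing else links these variables. She cannot run an experiment, but three have been published.

- The first assigned the subsidy and recorded scores.
- The second assigned hours and recorded scores.
- The third assigned hours and recorded enrollment.

Nobody has measured how hours respond to the subsidy, or how enrollment responds to scores, so Noor cannot multiply her way down the chain. Even so, any two analysts who accept her diagram and the three reports must agree on the answer. If any one report is withdrawn, they need not.

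Each item of Noor's information describes the distribution of a *single* variable under a policy. The same is true of the judgments from which Schenone [19] builds a decision theory of causality. In that theory, variable $i$ is $\mathcal K$-independent of $j$ if, once the variables in $\mathcal K$ are fixed by policy, fixing $j$ as well leaves the ranking of bets on $i$ unchanged. The causal graph of a decision maker (DM) is drawn from the judgments in which $\mathcal K$ contains all other variables.

The remaining judgments carry information that the graph does not. They include, for instance, the statement that a treatment has no net effect although it acts through several channels. This raises two questions. Which patterns of judgments can a DM coherently hold? And when does partial information about single outcomes determine her beliefs about an untried policy? The first is a version of the axiomatization problem of Galles and Pearl [4]. The second is part of the general identification problem, for which the do-calculus is known to be incomplete [10].

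We answer both for acyclic models with independent mechanisms, in which some variables may be unobserved.

Theorem 1 is the main result. It says that one principle generates every linear consequence of linear restrictions on single outcomes: *two ways of producing a variable that give it the same distribution can replace each other inside any larger experiment.* The conclusions may concern many variables jointly. The proof constructs a model with full support in which no other linear identity, up to a given number of outcomes, holds.

Theorem 2 deduces necessary and sufficient axioms for a set of independence judgments to be those of a DM. Theorem 3 gives a graphical criterion for identification from studies that are each free of confounding among the variables they record. Theorem 4 shows that this identification problem is PSPACE-complete.

Two limits apply throughout. Validity is required for all finite state spaces, so more may follow if variables are known to be, say, binary. Also, we do not treat premises about the joint law of confounded outcomes.

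Section 2 works through two examples. Sections 3 and 4 describe the model and the language. Section 5 states the rule and the axioms, Section 6 the notions of representation, and Section 7 the results. Related work is discussed in Section 8, and proofs are in the appendices.

## 2 Noor's two problems

This section illustrates the results and is not used in the proofs.

Let $P,Q,R$ be the stochastic matrices from subsidy to hours, hours to scores, and scores to enrollment. The reports give $PQ$, $Q$ and $QR$, and Noor wants $PQR$. Suppose a colleague fits the same reports with $P',Q',R'$. Using the reports in order,

$$PQR=P'Q'R=P'QR=P'Q'R'. \tag{1}$$

The common value is $(PQ)Q^{+}(QR)$, where $Q^+$ is the pseudoinverse. No rank condition is needed.

In (1), the set of variables that use the colleague's mechanism changes as follows:

$$\varnothing,\qquad \{\text{hours, scores}\},\qquad \{\text{hours}\},\qquad \{\text{hours, scores, enrollment}\}.$$

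The middle step hands a mechanism back. Theorem 3 says that, for the studies it covers, every identified effect is identified by such a sequence.

The answer cannot be built from the reported probabilities by sums, products and quotients. To see this, take binary symmetric channels with correlations $a,b,c\in(-1,1)$. Such an expression would give a smooth function $F$ with $F(ab,b,bc)=abc$. Differentiating in $b$ at $b=0$ would make $ac$ an affine function of $(a,c)$.

In a second project, a program affects an outcome through three separate channels. Noor judges that holding any one channel fixed removes the effect. Must she conclude that the program has no effect? In a linear model she must, because three path effects whose pairwise sums vanish are all zero.

In general she need not. Imagine feeding program level $0$ to some channels and level $1$ to the others. Her judgments allow her to switch any two channels that currently receive the same level. Parity prevents her from passing from $000$ to $111$, and Appendix B turns this obstacle into a counterexample. If she also judges that fixing the first two channels removes the effect, she may switch the third alone. Then $000,110,111$ proves that the program has no effect.

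Both arguments pass through thought experiments that are not ordinary policies. Our language is chosen to contain them.

## 3 Model and notation

### 3.1 General notation

The variables are $\mathcal N=\{1,\dots,n\}$. Variable $i$ takes values in a nonempty finite set $X_i$, and $X_{\mathcal J}=\prod_{j\in\mathcal J}X_j$. Given a directed acyclic graph (DAG) $G$ on $\mathcal N$, we number the variables so that the parents $Pa(i)$ of $i$ are smaller than $i$. A point mass at $x$ is written $\delta_x$.

### 3.2 Model description

A *model* on $G$ consists of the sets $X_i$ and probability kernels $k_i(x_i\mid x_{Pa(i)})$. It is *positive* if every entry of every kernel is positive. A policy fixes the variables in some set $\mathcal J$ at values $x_{\mathcal J}$. The resulting *intervention belief* is

$$\mu_{x_{\mathcal J}}(x_{\mathcal N\setminus\mathcal J})=\prod_{i\notin\mathcal J}k_i(x_i\mid x_{Pa(i)}). \tag{2}$$

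Unobserved common causes are included in $\mathcal N$ like any other variable.

A DM is *Markovian* if she maximizes expected utility, with one continuous and strictly increasing utility function, and her beliefs satisfy (2) for a positive model on some DAG. These are the do-probabilities of [18] and of [19, Theorem 2]. We do not impose the nondegeneracy requirement in Axiom 2 of [19].

**Definition 1.** For distinct $i,j\notin\mathcal K$, the *judgment* $\langle i,j\mid\mathcal K\rangle$ holds in a model if

$$\mu_{x_{\mathcal K},x_j}(x_i)=\mu_{x_{\mathcal K}}(x_i)\quad\text{for all }x_i,x_j,x_{\mathcal K}.$$

For a Markovian DM, this says that $i$ is $\mathcal K$-independent of $j$ in the sense of [19, Definition 1].

## 4 Definition of designs and restrictions

We enlarge the notion of a model slightly. A *signature* on $G$ gives each variable $i$ a nonempty finite set $\mathcal M_i$ of *mechanism symbols* and a finite set $\mathcal C_i$ of *names*. A model assigns to each symbol in $\mathcal M_i$ a kernel from $X_{Pa(i)}$ to $X_i$, and to each name in $\mathcal C_i$ a value in $X_i$. Different names may receive the same value. One symbol per variable describes one DM, and two symbols let us compare two DMs.

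**Definition 2.** A *design* is a finite set of nodes, each having a variable as its *type*, together with a finite list of nodes called *outputs*. Outputs may repeat. A node of type $i$ is one of the following:

- a *leaf*, which is a name in $\mathcal C_i$ or a *placeholder* for a value of $i$;
- a *draw*, which carries a symbol in $\mathcal M_i$ and has one parent node of each type in $Pa(i)$.

Nodes that are neither outputs nor ancestors of outputs are deleted, and isomorphic designs are identified. A design is *closed* if it has no placeholders.

Given a model and values for the placeholders, we sample the draws in order of type. Each draw uses its own kernel, the values of its parents, and fresh randomness. The joint distribution of the outputs is the *law* of the design.

For disjoint $\mathcal Y,\mathcal J\subset\mathcal N$, let $D(\mathcal Y\mid\mathcal J)$ be the design built from one placeholder for each variable in $\mathcal J$ and one draw for every other variable, with outputs $\mathcal Y$. Its law is $\mu_{x_{\mathcal J}}(x_{\mathcal Y})$. Other designs may draw a variable several times, or feed different values of it to different children.

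**Definition 3.** A *claim* is a formal sum $\sum_r a_rD_r$ of designs whose output lists have the same types, with rational coefficients. It *holds* in a model if the corresponding sum of laws is zero for all values of the placeholders.

A *restriction with outcome $i$* is a claim in which $\sum_r a_r=0$ and every $D_r$ has exactly one output, a draw of type $i$.

The judgment $\langle i,j\mid\mathcal K\rangle$ is the restriction $D(i\mid\mathcal K\cup\{j\})-D(i\mid\mathcal K)$. Using names, a judgment can be confined to particular policy levels. A restriction with four terms can say that two treatments affect the distribution of an outcome additively. A *model of* a set $\Sigma$ of restrictions is a model in which they all hold.

## 5 Axioms

The calculus has one rule. Let $\rho=\sum_r a_rD_r$ be a restriction with outcome $i$. Its placeholders all have types smaller than $i$.

**Definition 4.** A *context* $C$ for $\rho$ is a design, before any deletion of nodes, with two additions. It has one special parentless node of type $i$, the *hole*. It also assigns to each placeholder of $\rho$ a node of $C$ of the same type.

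The design $C[D_r]$ is formed by adding fresh copies of the draws of $D_r$, reading its placeholders from the assigned nodes, and putting its output in place of the hole. The sum $\sum_r a_rC[D_r]$ is an *instance* of $\rho$.

A claim is *derivable* from $\Sigma$ if it is a linear combination of instances of restrictions in $\Sigma$, all of whose leaves are names or placeholders of the claim.

The context may use the output of $D_r$ any number of times, but it has no access to the other draws of $D_r$. This is necessary, since $\rho$ says nothing about how the outcome is correlated with them.

Derivability from a finite $\Sigma$ is decidable. A node of type $i$ has at most $2^{i-1}$ ancestors, counting itself. There are therefore only finitely many designs with given output types and leaves. Only the outputs of a context, its assigned nodes, and their ancestors matter, so the instances can also be listed. What remains is linear algebra.

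If every restriction is a difference of two designs, then $F-F'$ is derivable exactly when a chain of substitutions turns $F$ into $F'$. Indeed, if there is no chain, the indicator of the designs reachable from $F$ extends to a linear functional that vanishes on every instance but not on $F-F'$.

Now let $\mathcal I$ be any set of judgments. Following [19], let $G(\mathcal I)$ have an arrow $j\to i$ when $\langle i,j\mid\mathcal N\setminus\{i,j\}\rangle\notin\mathcal I$.

**Axiom 1.** *$G(\mathcal I)$ is acyclic.*

**Axiom 2.** *Every judgment derivable from $\mathcal I$, using designs on $G(\mathcal I)$, belongs to $\mathcal I$.*

Axiom 1 is Schenone's. Axiom 2 asks the DM to accept the conclusion of any chain of substitutions whose steps she has accepted. Both can be checked without reference to probabilities or state spaces.

## 6 Representation

We need two notions, one for judgments and one for arbitrary restrictions.

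**Definition 5.** A Markovian DM *represents* $\mathcal I$ if the judgments that hold for her are exactly those in $\mathcal I$.

**Definition 6.** A model of $\Sigma$ is *$m$-free* if every claim that holds in it, and that consists of closed designs with at most $m$ outputs, is derivable from $\Sigma$.

It is not evident that free models exist. In a finite space, separate draws sometimes coincide. Moreover, a restriction is imposed at every value of its placeholders, and these many equations could combine to force an identity that no substitution explains. Whether they do depends on the kernels of earlier variables, which must obey restrictions of their own.

## 7 Results

**Theorem 1.** *Fix a DAG, a signature and a finite set $\Sigma$ of restrictions. For any claim $\varphi$, the following are equivalent:*

1. *$\varphi$ holds in every positive model of $\Sigma$;*
2. *$\varphi$ holds in every model of $\Sigma$;*
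3. *$\varphi$ is derivable from $\Sigma$.*

*Furthermore, for every $m$ one can compute a positive $m$-free model of $\Sigma$ with rational kernels.*

The proof builds the model one variable at a time. A value consists of a *label* and a *serial number*. The label responds to the parents in every direction that the restrictions permit. The serial number is uniform noise, which helps to distinguish one shared draw from two separate ones. Alongside the model we build a linear map that recovers a design, up to derivable identities, from its law.

A counterexample persists on all larger finite state spaces: split values in fixed proportions and let every mechanism ignore the split.

The theorem also shows that the restrictions imply no inequalities among the expected payoffs of an unrestricted act.

**Corollary 1.** *Let $F_1,\dots,F_q$ be closed designs with the same output types, and let $v\in\mathbb R^q$. The following are equivalent:*

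1. *there are a positive model of $\Sigma$ and a real function of the outputs whose expectation under $F_s$ is $v_s$ for every $s$;*
2. *$\sum_s b_sv_s=0$ whenever $\sum_s b_sF_s$ is derivable.*

The next theorem answers the first question of the introduction.

**Theorem 2.** *A set $\mathcal I$ of judgments is represented by a Markovian DM if and only if it satisfies Axioms 1 and 2. In that case a representing model on $G(\mathcal I)$ can be computed.*

### 7.1 Identification from several studies

Fix a DAG with one mechanism symbol per variable. A *study* is a pair $(\mathcal R,\mathcal K)$ of disjoint sets. It assigns $\mathcal K$, records $\mathcal R$, and reports $\mu_{x_{\mathcal K}}(x_{\mathcal R})$ for all $x_{\mathcal K}$ and $x_{\mathcal R}$. Observational studies have $\mathcal K=\varnothing$.

For $i\in\mathcal R$, the *block with outcome $i$* consists of $i$ and all variables having a directed path to $i$ whose vertices other than $i$ lie outside $\mathcal R\cup\mathcal K$. The study is *unconfounded* if its blocks are pairwise disjoint.

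Every study that records one outcome is unconfounded, whatever the hidden variables. So is every study on a graph in which each variable has at most one child.

**Definition 7.** A *target* is a pair $(\mathcal Y,\mathcal J)$ of disjoint sets. It is *identified* from a family of studies under $\Sigma$ if any two positive models of $\Sigma$ with the same state spaces, named values and reports have the same $\mu_{x_{\mathcal J}}(x_{\mathcal Y})$ for all $x_{\mathcal J},x_{\mathcal Y}$.

Let $U$ be the set of variables with a directed path to $\mathcal Y$ that avoids $\mathcal J$, including $\mathcal Y$ itself. A block $I$ with outcome $i$ is *usable* if $I\subset U$ and each member of $I\setminus\{i\}$ lies outside $\mathcal Y$ and has no child in $U\setminus I$. Thus a usable block affects the target only through its outcome.

**Definition 8.** The *flip game* on a finite set $U$, with a family $\mathcal B$ of subsets, has the subsets $W\subset U$ as positions. A move chooses $I\in\mathcal B$ and either adds it to $W$, if $I\cap W=\varnothing$, or removes it, if $I\subset W$. The game *can be won* if $U$ is reachable from $\varnothing$.

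**Theorem 3.** *Fix a DAG, a target, and finitely many unconfounded studies.*

1. *With no further restrictions, the target is identified if and only if the flip game on $U$ with the usable blocks can be won.*
2. *Under any finite set $\Sigma$ of restrictions, identification is decidable. When it fails, one can compute two positive rational models of $\Sigma$ that agree on the studies and disagree on the target.*

If the game can be won without removals, the blocks used partition $U$, and the target is a sum of products of reported conditional probabilities. Section 2 shows that removals identify strictly more. In general we give no closed formula: an identified target can be evaluated in any positive model that fits the reports and restrictions.

### 7.2 Complexity

The next result limits how much simpler a complete criterion could be.

**Theorem 4.**

1. *With no further restrictions, identification from unconfounded studies is PSPACE-complete. It remains so when all arrows point to one variable and every study records only that variable.*
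2. *Deciding whether a finite set of judgments implies another judgment, for all Markovian DMs, is PSPACE-hard and lies in EXPSPACE.*

In particular, unless NP equals PSPACE, neither problem has a complete calculus whose proofs are always short and efficiently checkable. We do not close the gap between the two bounds in part 2.

## 8 Literature review

In decision theory, our starting point is Schenone [19], from whom we take intervention independence, the definition of the causal graph, and Axiom 1. That paper axiomatizes a DM whose preferences over all policies and acts are known. We ask what her one-variable judgments reveal by themselves.

Galles and Pearl [4] introduced probabilistic and deterministic notions of causal irrelevance and gave sound axioms for both. Their probabilistic notion compares different assigned values of a cause and allows arbitrary confounding. Definition 1 also compares assignment with no assignment, and in our models all common causes belong to $\mathcal N$. Bonet [1] develops a calculus for the deterministic notion in functional models. For ordinary conditional independence, which concerns joint laws, implication is undecidable [11, 16]. A model satisfying only the consequences of given statements is often called an Armstrong model [3, 5], and our free models are of this kind.

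In causal statistics, the do-calculus of Pearl [18] is complete for identification from the joint law of the observed variables [6, 20]. This extends to families of experiments that record all observed variables [9, 14]. For studies that record different subsets, Lee and Bareinboim [13] give a sufficient criterion, and Tikka, Hyttinen and Karvanen [23] search over do-calculus derivations. Kivva, Novik and Kiyavash [10] show that the do-calculus is incomplete for general inputs. We therefore do not claim incompleteness as new.

To our knowledge, the necessary and sufficient criterion of Theorem 3 and its complexity are new. The theorem does not contain the classical completeness results, which allow confounded studies. Our decomposition of a study into blocks is a special case of the factorization of Tian and Pearl [22]. Matrix inversion has been used for identification under rank conditions, for example in [12]. Identity (1) is a zigzag in the sense of Isbell [7], whose theorem describes when two semigroup homomorphisms that agree on a subsemigroup must agree on a further element.

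Designs are not new objects. They are essentially the morphisms of free Markov categories [2], which have been connected to the do-calculus in [25]. They resemble inflation graphs [24] and include edge interventions [21]. Our contribution is that reasoning with them remains complete, for finite positive models, after arbitrary linear restrictions on single outcomes are imposed. The hardness proof uses the idea of running a deterministic machine in both directions [15].

## A Proofs

**Lemma 1.** *Every derivable claim holds in every model of $\Sigma$.*

*Proof.* It suffices to treat an instance $\sum_r a_rC[D_r]$ of a restriction with outcome $i$. Condition on the nodes of $C$ of type smaller than $i$. Their law does not depend on $r$, and they determine the placeholder values $z$. The hole is then filled by an independent sample from the law of $D_r$ at $z$, and nothing else reads the other draws of $D_r$. So the conditional law of the outputs is a linear function, the same for every $r$, of the law of $D_r$ at $z$. The restriction makes the weighted sum vanish. ∎

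### A.1 Operations and decoders

A *list* $L$ is a finite set whose entries have types. Let $X_L$ be the product of the corresponding state spaces, and let $V(L)$ be the space of signed measures on $X_L$. Let $F(L)$ be the real vector space with the closed designs with outputs indexed by $L$ as a basis, modulo the span of the instances of $\Sigma$. A closed claim is derivable exactly when it is zero in $F(L)$.

We use three kinds of *operations*.

- **Reindex.** Given a type-preserving map $f:L'\to L$, let entry $l$ of $L'$ be entry $f(l)$ of $L$. This copies, permutes and discards entries.
- **Name.** Add an entry equal to a given name.
- **Draw.** Add an entry drawn with a given mechanism symbol from specified existing entries as parents.

Each operation acts linearly on signed measures and on formal sums of designs. Applied to an instance, it gives an instance with a modified context. Hence it acts on the spaces $F(L)$.

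A closed design is built from the empty design by one Name or Draw operation for each node, followed by one Reindex. The same sequence, applied to $1\in V(\varnothing)=\mathbb R$, produces its law.

**Definition 9.** Suppose that state spaces, kernels and named values have been chosen for the types up to $t$. A *$(t,m)$-decoder* is a family of linear maps $\eta:V(L)\to F(L)$, for all lists with at most $m$ entries and types at most $t$, such that:

- $\eta(1)$ is the empty design when $L=\varnothing$;
- $\eta$ commutes with every operation between such lists.

The next subsection deals with accidental coincidences between draws. It rests on a triangular inversion between sampling with and without replacement, of the kind behind signed versions of de Finetti's theorem [8].

### A.2 Serial numbers

Let $\Lambda$ be a nonempty finite set of labels and $\mathcal C$ a finite set of names. Fix $m\ge1$, and put $N=m+|\mathcal C|$ and $X=\Lambda\times\{1,\dots,N\}$. Give the names distinct values in $X$.

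A *pattern* on a finite set $B$ sends each element of $B$ to a name or to an anonymous *token*. Each token carries a label in $\Lambda$. Renaming tokens does not change a pattern, and unused tokens are dropped. Let $P(B)$ be the vector space with the patterns as a basis.

Three operations act both on $P(B)$ and on signed measures on $X^B$. Two are reindexing and adding a name. The third, $a_\lambda$, adds a new token labeled $\lambda$ to a pattern. To a measure it adds an independent entry, uniform on $\{\lambda\}\times\{1,\dots,N\}$.

**Lemma 2.** *For $|B|\le m$ there are linear maps $s$ from signed measures on $X^B$ to $P(B)$ that commute with these three operations and, for $B=\varnothing$, send $1$ to the empty pattern.*

*Proof.* For a pattern $\pi$, let $e(\pi)$ be the law obtained by giving each token an independent uniform serial number. The linear map $e$ commutes with the operations.

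Let $H$ be the group of permutations of $X$ that preserve labels and fix every named value. A point of $X^B$ determines a pattern: replace named values by their names, and distinct unnamed values by distinct tokens with the same labels. Two points have the same pattern exactly when they lie in the same $H$-orbit. Every pattern occurs, since each label has at least $m$ unnamed values.

The measure $e(\pi)$ is $H$-invariant. It gives positive mass to the orbit of $\pi$. Its remaining mass lies on orbits with strictly fewer tokens, which arise when tokens coincide with each other or with named values. An invariant measure is determined by its orbit masses. So $e$ has a triangular matrix with positive diagonal, and it is a bijection from $P(B)$ onto the invariant signed measures.

Averaging over $H$ commutes with the three operations, because the added entries have $H$-invariant laws. Define $s$ as averaging followed by $e^{-1}$. ∎

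### A.3 Adding one variable

Let $h$ bound the total number of nodes appearing in any one restriction of $\Sigma$.

**Lemma 3.** *Suppose that state spaces, rational kernels and named values for the types smaller than $t$ admit a $(t-1,\,tm+h)$-decoder, where $m\ge1$. Then one can compute a state space, positive rational kernels and named values for type $t$ such that all restrictions with outcome $t$ hold and a $(t,m)$-decoder exists.*

*Proof.* Denote the given decoder by $\eta$.

**Step 1: the kernels.** Put $\Omega=\mathcal M_t\times X_{Pa(t)}$. We must choose a distribution $k(\cdot\mid\omega)$ for each $\omega\in\Omega$.

Take a restriction $\rho=\sum_r a_rD_r$ with outcome $t$, and values $z$ for its placeholders. Let $g_r$ be the symbol on the output of $D_r$. Let $\nu_{r,z}$ be the joint law of the parents of that output, which involves only smaller types. Define a signed measure on $\Omega$ by

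$$\zeta_{\rho,z}=\sum_r a_r\,\delta_{g_r}\otimes\nu_{r,z}.$$

Let $Z$ be the span of all these measures, and let $Z^\perp$ be the space of functions on $\Omega$ that they all integrate to zero. The restrictions with outcome $t$ hold exactly when $k(x_t\mid\cdot)\in Z^\perp$ for every $x_t$.

Since $\sum_r a_r=0$, the constant $1$ lies in $Z^\perp$. Extend it to a rational basis $1,f_2,\dots,f_d$. For a small rational $\varepsilon>0$, put

$$\ell_\lambda=\frac1d+\varepsilon f_\lambda\quad(2\le\lambda\le d),\qquad \ell_1=1-\sum_{\lambda\ge2}\ell_\lambda .$$

These functions are positive, sum to one, and form a basis of $Z^\perp$.

Choose signed measures $w_\lambda$ on $\Omega$ such that $\int\ell_{\lambda'}\,dw_\lambda$ is $1$ if $\lambda=\lambda'$ and $0$ otherwise. Then

$$w_\lambda(\Omega)=1,\qquad \sum_\lambda\ell_\lambda(\omega)\,w_\lambda-\delta_\omega\in Z\quad\text{for all }\omega\in\Omega. \tag{3}$$

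The first statement follows by summing over $\lambda'$. The second holds because the displayed measure integrates every $\ell_{\lambda'}$ to zero.

Take $X_t$ and the named values as in Section A.2, with $\Lambda=\{1,\dots,d\}$ and $\mathcal C=\mathcal C_t$. Set

$$k\big((\lambda,u)\mid\omega\big)=\ell_\lambda(\omega)/N .$$

These kernels are positive and rational, and they satisfy the restrictions with outcome $t$.

**Step 2: the new decoder.** Write a list with at most $m$ entries as $A\sqcup B$, where $B$ holds the entries of type $t$. Take a point $x\in X_A$, a pattern $\pi$ on $B$, and for each token $\tau$ of $\pi$ an element $\omega_\tau=(g_\tau,y_\tau)\in\Omega$. Define $\Theta(x,\pi;(\omega_\tau))\in F(A\sqcup B)$ as follows.

1. Apply $\eta$ to the point mass at $(x,(y_\tau)_\tau)$. Its list consists of $A$ and one group of parent entries for each token, so it has at most $tm$ entries.
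2. For each token $\tau$, add a draw with symbol $g_\tau$ whose parents are the group of $\tau$. Add the names used by $\pi$.
3. Reindex. Keep the entries in $A$, and send each entry of $B$ to the draw or name that $\pi$ specifies.

The order of the tokens is immaterial, because $\eta$ commutes with permutations. Extend $\Theta$ multilinearly, so that each token may carry a signed measure on $\Omega$.

Let $\theta(x,\pi)$ be the value of $\Theta$ when each token labeled $\lambda$ carries $w_\lambda$. Extend $\theta$ linearly in $\pi$. For a signed measure $\xi$ on $X_t^B$, define

$$\bar\eta(\delta_x\otimes\xi)=\theta(x,s(\xi)),$$

and extend linearly to $V(A\sqcup B)$. When $B$ is empty, $\bar\eta=\eta$.

**Step 3: $\Theta$ vanishes if some token carries an element of $Z$.** By multilinearity, assume that one token $\tau$ carries $\zeta_{\rho,z}$ and the others carry point masses. Let $x'$ consist of $x$ and the parent values of the other tokens.

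Let $O_r$ be the following sequence of operations on the list that holds $(x',z)$. Add the names and draws of $D_r$ other than its output, reading placeholders from the entries that hold $z$. Then retain only the entries of $x'$ and the parents of the output of $D_r$. On measures,

$$O_r\,\delta_{(x',z)}=\delta_{x'}\otimes\nu_{r,z}.$$

All lists involved have types smaller than $t$ and at most $tm+h$ entries. Therefore

$$\eta(\delta_{x'}\otimes\nu_{r,z})=O_r\,\eta(\delta_{(x',z)}).$$

Represent $\eta(\delta_{(x',z)})$ by a linear combination of designs, and consider one design $E$ in it. Applying $O_r$ to $E$, followed by parts 2 and 3 of the definition of $\Theta$ with $g_\tau=g_r$, gives $C[D_r]$. Here $C$ is $E$ with the draws of the other tokens, the names, and a hole for $\tau$ attached. This context does not depend on $r$. Summing with weights $a_r$ gives an instance of $\rho$, which is zero in $F(A\sqcup B)$.

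**Step 4: $\bar\eta$ commutes with the operations.**

*Reindexing.* The map $s$ commutes with reindexing by Lemma 2, so it suffices to check $\theta$. On the entries in $A$ this is a property of $\eta$. On the entries in $B$ it is immediate from the definition, except when a token becomes unused.

The draw of an unused token is not an ancestor of any output, so it is deleted, and its group of parent entries is discarded. Since $\eta$ commutes with discarding entries, the result is the value of $\Theta$ without that token, whatever $\omega_\tau$ was. Integrating against $w_\lambda$ leaves this unchanged, by the first part of (3).

*A name or draw of type smaller than $t$.* This operation reads only entries of $A$. It commutes with $\eta$ in part 1 of the definition of $\Theta$, and it commutes with parts 2 and 3.

*A name of type $t$.* This commutes with $s$ by Lemma 2, and with $\theta$ by construction.

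*A draw of type $t$.* Let its symbol be $g$ and let its parents be specified entries of $A$. Let $y$ be the values of $x$ at those entries, and put $\omega=(g,y)$. The operation sends $\delta_x\otimes\xi$ to

$$\sum_\lambda\ell_\lambda(\omega)\,\delta_x\otimes a_\lambda\xi .$$

By Lemma 2, the image of this measure under $\bar\eta$ is

$$\sum_\lambda\ell_\lambda(\omega)\,\theta\big(x,a_\lambda s(\xi)\big).$$

This is $\theta(x,s(\xi))$ computed with one extra token, which carries $\sum_\lambda\ell_\lambda(\omega)w_\lambda$. By (3) and Step 3, that token may carry $\delta_\omega$ instead.

Its parent values $y$ are copies of the specified entries of $x$. Since $\eta$ commutes with copying, the extra draw has symbol $g$ and has exactly those entries as parents. The result is therefore the Draw operation applied to $\bar\eta(\delta_x\otimes\xi)$. ∎

### A.4 Proofs of Theorem 1, Corollary 1 and Theorem 2

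*Proof of Theorem 1.* We first construct an $m$-free model, and may assume $m\ge1$. Put $m_n=m2^n$ and $m_{t-1}=tm_t+h$.

A $(0,m_0)$-decoder exists trivially, because the only list is the empty one. Applying Lemma 3 for $t=1,\dots,n$ gives a positive rational model of $\Sigma$ with an $(n,m_n)$-decoder $\eta$.

A closed design $D$ with at most $m$ outputs has at most $m_n$ nodes. The design and its law are built by the same sequence of operations, on lists with at most $m_n$ entries. Hence $\eta$ sends the law of $D$ to the class of $D$. If a linear combination of such laws is zero, the same combination of designs is zero in $F(L)$. So the model is $m$-free.

For the equivalences, 3 implies 2 by Lemma 1, and 2 plainly implies 1. Assume 1. Enlarge the signature by treating the placeholders of $\varphi$ as new names. Take a positive $m$-free model of $\Sigma$ for this signature, with $m$ at least the number of outputs of $\varphi$. By 1, $\varphi$ holds in it at all placeholder values, and in particular at the values of the new names. By freeness, $\varphi$ is derivable. ∎

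*Proof of Corollary 1.* Necessity follows from Lemma 1. For sufficiency, take a positive rational model that is free for the given number of outputs. The laws of $F_1,\dots,F_q$ are rational vectors, so their linear relations are spanned by rational ones, and those are derivable. By assumption, sending the law of $F_s$ to $v_s$ therefore defines a linear functional on the span of the laws. Any linear extension of it is integration against a function of the outputs. ∎

*Proof of Theorem 2.* Suppose a Markovian DM represents $\mathcal I$. By (2), $\langle i,j\mid\mathcal N\setminus\{i,j\}\rangle$ holds exactly when $k_i$ does not depend on $x_j$. Hence $G(\mathcal I)$ is a subgraph of her DAG, which gives Axiom 1. Her kernels also form a model of $\mathcal I$ on $G(\mathcal I)$, so Lemma 1 gives Axiom 2.

Conversely, assume both axioms. Give each variable one name, and take a positive $1$-free model of $\mathcal I$ on $G(\mathcal I)$. Suppose a judgment holds in this model. The closed claim obtained by replacing its placeholders with the names also holds, and is therefore derivable. The names do not occur in $\mathcal I$, so we may turn them back into placeholders throughout the derivation. The judgment is thus derivable, and by Axiom 2 it belongs to $\mathcal I$. A DM with the beliefs of this model represents $\mathcal I$. ∎

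### A.5 Proof of Theorem 3

Take an unconfounded study $(\mathcal R,\mathcal K)$ with blocks $I_i$, $i\in\mathcal R$. Let

$$E_i=D\big(i\mid(\mathcal R\cup\mathcal K)\setminus\{i\}\big).$$

The draws of $E_i$ are the members of $I_i$, and its law is

$$q_i=\sum_{x_{I_i\setminus\{i\}}}\ \prod_{j\in I_i}k_j(x_j\mid x_{Pa(j)}).$$

The union of the blocks is the set of variables with a directed path to $\mathcal R$ avoiding $\mathcal K$. All other unassigned variables sum out of (2). Every parent of a member of $I_i$ lies in $I_i\cup\mathcal R\cup\mathcal K$, and the blocks are disjoint. Hence

$$\mu_{x_{\mathcal K}}(x_{\mathcal R})=\prod_{i\in\mathcal R}q_i .$$

Each $q_i$ is a distribution of $x_i$ that depends only on smaller variables in $\mathcal R\cup\mathcal K$. In a positive model it is therefore the conditional law of $x_i$, under $\mu_{x_{\mathcal K}}$, given the smaller members of $\mathcal R$. So two positive models agree on the study exactly when they agree on the law of every $E_i$.

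Now give each variable two mechanism symbols, one plain and one primed. For a design $D$, let $D'$ denote its fully primed version. A pair of positive models as in Definition 7 is the same thing as a positive model of

$$\widehat\Sigma=\Sigma\ \cup\ \Sigma'\ \cup\ \{E_i-E_i' : \text{all blocks of all studies}\}.$$

Every member of $\widehat\Sigma$ is a restriction. Put $Q=D(\mathcal Y\mid\mathcal J)$. By Theorem 1, the target is identified exactly when $Q-Q'$ is derivable from $\widehat\Sigma$, and this is decidable. If it is not derivable, the free model in the proof of Theorem 1 supplies the two models. This proves part 2.

For part 1, let $\Sigma$ be empty. All restrictions are then differences, so $Q-Q'$ is derivable exactly when a chain of substitutions leads from $Q$ to $Q'$.

The design $Q$ has one draw for each member of $U$. For $W\subset U$, let $Q_W$ be $Q$ with the draws in $W$ primed. Consider an instance $C[E_i]-C[E_i']$ that is nonzero and has $Q_W$ as one of its terms. The hole must be an output or an ancestor of one, so every draw of the inserted design survives deletion.

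The two terms therefore have the same shape and differ only in the primes on those draws. Since $Q_W$ has at most one draw of each type, these are the draws indexed by $I_i$, and $I_i\subset U$. They are either all plain or all primed. Apart from $i$, none of them is an output or is read from outside the inserted design. Thus $I_i$ is usable, and the other term is obtained from $Q_W$ by a move of the flip game.

Conversely, suppose $I_i$ is usable and is either contained in $W$ or disjoint from it. In $Q_W$, delete the draws in $I_i\setminus\{i\}$ and turn $i$ into a hole. Assign each placeholder of $E_i$ to the unique node of its type. This is a context, and its instance performs the move.

Since $Q=Q_\varnothing$ and $Q'=Q_U$, chains of substitutions from $Q$ to $Q'$ are exactly the winning plays. ∎

## B The complexity of the flip game

We use two standard facts [17]. Nondeterminism does not enlarge PSPACE or EXPSPACE. And it is PSPACE-complete to decide whether a deterministic Turing machine accepts when confined to the cells of its input.

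**Lemma 4.** *Deciding whether a flip game can be won is PSPACE-complete, even if all sets in $\mathcal B$ share a common element.*

*Proof.* A position takes $|U|$ bits, so a play can be guessed in polynomial space.

For hardness, take a deterministic machine confined to its input cells. We may assume that it moves its head at every step and has a single accepting configuration $C_1$, which has no successor. Let $C_0$ be the initial configuration. The property of eventually reaching $C_1$ is preserved by steps in both directions. So the machine accepts exactly when $C_0$ and $C_1$ are connected by forward and backward steps.

Describe a configuration by a set of *facts*: one giving the state and head position, and one giving the symbol in each cell. Let $\Phi$ be the set of all facts. A transition $\tau$, at a specified cell, replaces a pair of facts $\mathrm{old}_\tau$ by a pair $\mathrm{new}_\tau$. Each pair consists of a head fact and a fact about that cell. The head moves, so neither pair contains the other. We may assume there are at least two transitions.

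Add one artificial transition $*$, with $\mathrm{old}_*=C_1$ and $\mathrm{new}_*=\Phi$. Let $M$ contain one *marker* $m_\tau$ for each transition, and put $U=\{o\}\sqcup M\sqcup\Phi$. The family $\mathcal B$ consists of

$$A=\{o\}\cup M\cup C_0,\qquad \{o,m_\tau\}\cup\mathrm{old}_\tau,\qquad \{o,m_\tau\}\cup\mathrm{new}_\tau ,$$

where $\tau$ ranges over all transitions. Write $B=\{o,m_*\}\cup\Phi$. Since every set contains $o$, additions and removals alternate.

Call a position *regular* if it is $\{o\}\cup M\cup C$ for a configuration $C$, or arises from such a position by removing a set with one marker. After the removal of a set with marker $m_\tau$, only the two sets with that marker can be added. Consequently:

- a move from a regular position leads to a regular position, to $\varnothing$, or to $U$;
- play among regular positions simulates exactly the forward and backward steps of the machine.

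The position $A$ encodes $C_0$. The position $U\setminus B=M\setminus\{m_*\}$ is adjacent only to $U$ and to the position encoding $C_1$. Hence the machine accepts exactly when $A$ and $U\setminus B$ are connected through regular positions. In that case the game can be won.

Conversely, take a shortest winning play. Its first position after $\varnothing$ is a member of $\mathcal B$. A member other than $A$ and $B$ contains no other member, so its only move returns to $\varnothing$. The first position is therefore $A$ or $B$. Taking complements in $U$ preserves legal moves, so the last position before $U$ is $U\setminus A$ or $U\setminus B$.

Regular positions have at least two markers. Thus $A$ and $U\setminus B$ are regular, while $U\setminus A$ and $B$ are not. The play must therefore join $A$ to $U\setminus B$, or $B$ to $U\setminus A$, without visiting $\varnothing$ or $U$ in between. The second case becomes the first after taking complements and reversing the play. So the machine accepts. ∎

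*Proof of Theorem 4.* For part 1, the usable blocks can be computed in polynomial time, so Theorem 3 gives membership in PSPACE.

For hardness, take a game $(U,\mathcal B)$ whose sets all contain $o$. Use the DAG on $U$ with an arrow from every other element to $o$. For each $I\in\mathcal B$, include the study that assigns $U\setminus I$ and records $o$. Its block is $I$, and this block is usable for the target $(\{o\},\varnothing)$. By Theorem 3, the target is identified exactly when the game can be won.

For the upper bound in part 2, note that every Markovian DM has a model on the complete DAG of some ordering of the variables. For each ordering, Theorem 1 reduces implication to the existence of a chain of substitutions. The designs and the relevant contexts have exponential size, so a chain can be guessed in exponential space.

For hardness, take a game $(U,\mathcal B)$. Use the DAG on $U\sqcup\{\sigma,y\}$ with arrows $\sigma\to u\to y$ for all $u\in U$. The premises are:

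- $\langle i,j\mid\mathcal N\setminus\{i,j\}\rangle$ for every absent arrow $j\to i$, which forces a model on this DAG;
- $\langle y,\sigma\mid U\setminus I\rangle$ for every $I\in\mathcal B$.

The conclusion is $\langle y,\sigma\mid\varnothing\rangle$. Because $\sigma$ has no parents, a judgment $\langle y,\sigma\mid\mathcal K\rangle$ says exactly that $\mu_{x_{\mathcal K},x_\sigma}(x_y)$ does not depend on $x_\sigma$.

Fix two values $s_0,s_1$ of $\sigma$. For $W\subset U$, let $\psi_W$ be the law of $y$ when the variables in $W$ are drawn given $s_1$ and those in $U\setminus W$ are drawn given $s_0$. Averaging the premise for $I$ over $x_{U\setminus I}$ gives $\psi_W=\psi_{W\cup I}$ whenever $W\cap I=\varnothing$. If the game can be won, then $\psi_\varnothing=\psi_U$ for all $s_0,s_1$, which is the conclusion.

Suppose the game cannot be won. Let $\Psi$ be the multiaffine function on $\mathbb R^U$ that equals $1$ at the indicator vectors of positions reachable from $\varnothing$, and $0$ at all other indicator vectors. Make all variables $\{0,1\}$-valued. Let $\sigma$ be uniform, and let each $u$ equal $\sigma$ with probability $3/4$. Then $\hat x_u=2x_u-\tfrac12$ has conditional mean $x_\sigma$. Put

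$$k_y(1\mid x_U)=\tfrac12+\varepsilon\Psi(\hat x_U),$$

with $\varepsilon>0$ small enough for positivity.

For $I\in\mathcal B$, consider the change in $\Psi$ when the coordinates in $I$ move from all zeros to all ones. This change is multiaffine in the remaining coordinates. It vanishes whenever they lie in $\{0,1\}$, so it vanishes identically. Hence all premises hold. But moving $\sigma$ from $0$ to $1$ lowers the probability that $y=1$ by $\varepsilon$, so the conclusion fails. ∎
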